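# A secant proof of local improvement for Anderson acceleration with inaccurate function evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local improvement theorem of Toth, Ellis, Evans, Hamilton, Kelley, Pawlowski, and Slattery for Anderson acceleration of finite depth. The map is a continuously differentiable contraction near its fixed point, the coefficients are uniformly bounded, and the initial error and the evaluation errors are small. We subtract from the map its mean Jacobian over the latest step. The new iterate then drops out of the nonlinear term, and the theorem follows from one identity and one induction. The proof does not need a Lipschitz continuous Jacobian, and it removes a factor from the original error term. The result for random errors over finitely many steps is a consequence.

**Key words.** Anderson acceleration, inexact evaluations, local improvement, mean Jacobian

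**AMS subject classification.** 65H10

## 1. Introduction.

Anderson acceleration [1] seeks a fixed point $u^*$ of a map $G:R^N\to R^N$ by combining several recent values of $G$. Suppose that an evaluation at $u$ returns only

$$\hat G(u)=G(u)+\epsilon(u).$$

One then expects the iteration to make progress until it reaches the level of the errors. Toth et al. [9] proved a theorem of this kind, a local improvement result in the sense of Dennis and Walker [5]. Our aim is a simpler proof of their theorem.

We write

$$F(u)=G(u)-u,\qquad \hat F(u)=\hat G(u)-u,\qquad e=u-u^*,$$

and abbreviate $F_k=F(u_k)$, $\hat F_k=\hat F(u_k)$, and $e_k=u_k-u^*$. The norm on $R^N$ is arbitrary, matrices carry the induced norm, and $\mathcal B(\rho)=\{u:\|e\|\le\rho\}$. Algorithm 1 is the iteration of depth $m\ge0$, with mixing parameter one as in [9]. Its first step is $u_1=\hat G(u_0)$.

**Algorithm 1.** Anderson($m$) with inaccurate evaluations.

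> For $k=0,1,\dots$:
>
> 1. Evaluate and store $\hat G(u_k)$. Let $J_k=\{\max(0,k-m),\dots,k\}$.
> 2. Choose $\{\alpha_j^k\}_{j\in J_k}$ to minimize $\|\sum_{j\in J_k}\alpha_j^k\hat F_j\|$ subject to $\sum_{j\in J_k}\alpha_j^k=1$.
> 3. Set $u_{k+1}=\sum_{j\in J_k}\alpha_j^k\hat G(u_j)$.

We make two assumptions.

**Assumption 1.1.** *There are $\rho_G>0$ and $c\in(0,1)$ such that $G$ is continuously differentiable on $\mathcal B(\rho_G)$ and $\|G(u)-G(v)\|\le c\|u-v\|$ for $u,v\in\mathcal B(\rho_G)$.*

**Assumption 1.2.** *There is a constant $M_\alpha$ such that $\sum_{j\in J_k}|\alpha_j^k|\le M_\alpha$ for all $k$.*

Since the coefficients sum to one, $M_\alpha\ge1$. On $\mathcal B(\rho_G)$, contractivity gives $\|G'(u)\|\le c$, and the triangle inequality applied to $F(u)=(G(u)-G(u^*))-e$ gives

$$(1-c)\|e\|\le\|F(u)\|\le(1+c)\|e\|. \tag{1}$$

The theorem to be proved concerns errors that satisfy

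$$\|\epsilon(u)\|\le\epsilon_0\quad\text{for all }u. \tag{2}$$

**Theorem 1** ([9, Theorem 2]). *Let Assumptions 1.1 and 1.2 and the bound (2) hold. Let $G'$ be Lipschitz continuous on $\mathcal B(\rho_G)$ with constant $\gamma-1>0$, and let $\hat c\in(c,1)$. If $\rho_D$ and $\epsilon_0$ are small enough and $u_0\in\mathcal B(\rho_D)$, then for all $k\ge0$*

$$\|F_k\|\le\hat c^k\|F_0\|+\theta\,(M_\alpha+c)\frac{1-\hat c^k}{1-\hat c}\,\epsilon_0, \tag{3}$$

$$\|e_k\|\le\hat c^k\frac{1+c}{1-c}\|e_0\|+\theta\,(M_\alpha+c)\frac{1-\hat c^k}{(1-c)(1-\hat c)}\,\epsilon_0, \tag{4}$$

*where $\theta=1+\gamma\rho_D/(2(1-c))$. The right side of (4) is at most $\rho_D$ for all $k$, provided that this is so for $k=0$.*

This statement corrects two slips in the printed one. First, the proviso in the last sentence is absent from [9]. It reads $\frac{1+c}{1-c}\|e_0\|\le\rho_D$, which is necessary and does not follow from $u_0\in\mathcal B(\rho_D)$. The estimates (3) and (4) do not depend on it. Second, Assumption 1.2 is printed in [9] for $0\le k\le m$, although the proof there uses it at every step. Subsection 3.2 shows that the shorter range does not suffice.

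Three earlier lines of argument are relevant. The proof in [9] expands the stored residuals about $u^*$ and inverts $F'(u^*)$ to solve for $e_{k+1}$. It then bounds the quadratic remainders and converts the error back into a residual. That last conversion produces the factor $\theta$.

For exact evaluations, Toth and Kelley [10] split the new residual at the auxiliary point $\bar u=\sum_j\alpha_j^ku_j$. They bound $G(u_{k+1})-G(\bar u)$ by contractivity and $G(\bar u)-\sum_j\alpha_j^kG(u_j)$ by linearization. Their smoothness assumptions were weakened in [2, 4, 7]. The shortest version of this argument that we know is that of Bian and Li [3, (2.7)–(2.11)], which gives an asymptotic rate and needs a derivative only at $u^*$. It bounds the distance from $\bar u$ to $u^*$ and then expands both $G(\bar u)$ and the stored values about $u^*$.

Evans, Pollock, Rebholz, and Xiao [6, (3.6)–(3.13)] expand the new residual so that its leading term contains the mean Jacobian over the latest step. They telescope through the whole history and express the remainder as a double sum of integrals of $G''$. This yields one-step bounds, which were sharpened in [8] and extended in [12] to errors proportional to the residual.

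We take the mean Jacobian and the first line of identity (10) below from [6]. From [10] we take the idea of paying for old iterates with a factor $\hat c^{-m}$ in an induction. Our contribution is to subtract the mean Jacobian from $G$ itself. The difference has a small Lipschitz constant and takes the same value at $u_{k+1}$ as at $u_k$. Hence the nonlinear term involves only stored iterates, which the induction already controls. No auxiliary point, expansion about $u^*$, inverse, telescoping, or second derivative is needed.

### 1.1. Models for the error.

In the deterministic model we assume nothing beyond (2). In particular, $\epsilon$ may be discontinuous.

In the stochastic model of [9, 11], each evaluation contains a Monte Carlo simulation with $N_{MC}$ trials. We understand each evaluation to use new samples, so that the following bound applies at $u_k$ conditionally on the earlier evaluations.

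**Assumption 1.3.** *There are $\rho_{MC}>0$ and a function $c_G$ such that, for all $u\in\mathcal B(\rho_{MC})$ and $\delta>0$,*

$$\mathrm{Prob}\left(\|\epsilon(u,N_{MC})\|>c_G(\delta)/\sqrt{N_{MC}}\right)<\delta.$$

## 2. Theory.

We first prove (3) and (4) with $\theta=1$ and without Lipschitz continuity of $G'$. Theorem 1 and the stochastic result follow from this.

### 2.1. Bounded errors.

Given $\hat c\in(c,1)$, continuity of $G'$ at $u^*$ shows that every sufficiently small $\rho>0$ satisfies $M_\alpha\rho\le\rho_G$ and

$$\|G'(u)-G'(v)\|\le\eta:=\frac{(\hat c-c)(1-c)\hat c^m}{2M_\alpha}\qquad\text{for }u,v\in\mathcal B(M_\alpha\rho). \tag{5}$$

**Theorem 2.** *Let Assumptions 1.1 and 1.2 and the bound (2) hold, and let $\hat c$ and $\rho$ be as above. If*

$$\max\left\{(1+c)\|e_0\|,\ \frac{(M_\alpha+c)\epsilon_0}{1-\hat c}\right\}\le(1-c)\rho, \tag{6}$$

*then for all $k\ge0$*

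$$\|F_k\|\le b_k:=\hat c^k\|F_0\|+(1-\hat c^k)\frac{(M_\alpha+c)\epsilon_0}{1-\hat c}\qquad\text{and}\qquad\|e_k\|\le\frac{b_k}{1-c}\le\rho. \tag{7}$$

*Proof.* By (1) and (6), $b_k\le(1-c)\rho$ for all $k$, and $\epsilon_0\le(1-c)\rho$. In particular (7) holds for $k=0$. Also

$$b_{k+1}=\hat c\,b_k+(M_\alpha+c)\epsilon_0, \tag{8}$$

so $b_j\le\hat c^{-m}b_k$ for $j\in J_k$.

Assume that (7) holds up to index $k$. Write $\alpha_j=\alpha_j^k$, and let all sums run over $J_k$. The new iterate lies in $\mathcal B(M_\alpha\rho)$, because

$$\|e_{k+1}\|=\Big\|\sum\alpha_j\big(\hat G(u_j)-G(u^*)\big)\Big\|\le M_\alpha(c\rho+\epsilon_0)\le M_\alpha\rho.$$

Define

$$A=\int_0^1G'\big(u_k+t(u_{k+1}-u_k)\big)\,dt,\qquad H(u)=G(u)-Au.$$

Then $\|A\|\le c$, and the fundamental theorem of calculus gives $H(u_{k+1})=H(u_k)$. By (5), $\|H'\|\le\eta$ on $\mathcal B(M_\alpha\rho)$. Hence, for $j\in J_k$,

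$$\|H(u_k)-H(u_j)\|\le\eta\,(\|e_k\|+\|e_j\|)\le\frac{2\eta\,\hat c^{-m}}{1-c}\,b_k=\frac{\hat c-c}{M_\alpha}\,b_k. \tag{9}$$

Since $\sum\alpha_j=1$ and $\sum\alpha_j(u_{k+1}-u_j)=\sum\alpha_j\hat F_j$,

$$\begin{aligned}
F_{k+1}&=\sum\alpha_j\big(G(u_{k+1})-G(u_j)-\epsilon(u_j)\big)\\
&=A\sum\alpha_j\hat F_j+\sum\alpha_j\big(H(u_k)-H(u_j)\big)-\sum\alpha_j\epsilon(u_j).
\end{aligned} \tag{10}$$

The minimization gives $\|\sum\alpha_j\hat F_j\|\le\|\hat F_k\|\le b_k+\epsilon_0$. Bounding the three terms of (10) in order, we obtain

$$\|F_{k+1}\|\le c\,(b_k+\epsilon_0)+(\hat c-c)\,b_k+M_\alpha\epsilon_0=b_{k+1}.$$

The bound on $\|e_{k+1}\|$ in (7) now follows from (1). ∎

*Proof of Theorem 1.* Fix $\rho$ as in Theorem 2, and take any $\rho_D$ and $\epsilon_0$ with

$$0<\rho_D\le\frac{1-c}{1+c}\,\rho,\qquad\frac{\theta\,(M_\alpha+c)\epsilon_0}{(1-c)(1-\hat c)}\le\rho_D. \tag{11}$$

Every $u_0\in\mathcal B(\rho_D)$ satisfies (6). Since $\theta>1$ and $\|F_0\|\le(1+c)\|e_0\|$, (7) implies (3) and (4). The right side of (4) is a convex combination of its value at $k=0$ and the left side of the second inequality in (11). This proves the last assertion. ∎

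The second condition in (11) is the restriction on $\epsilon_0$ used in [9, (12)]. Theorem 1 does not specify the radius, and we have not optimized it. For Lipschitz continuous $G'$, the radius from (5) scales like $M_\alpha^{-2}$, whereas the proof in [9] gives one that scales like $M_\alpha^{-1}$.

The minimization enters only through $\|\sum\alpha_j\hat F_j\|\le\|\hat F_k\|$. Theorem 2 therefore holds for any coefficients that sum to one and satisfy this inequality and Assumption 1.2. Taking $\epsilon_0=0$ recovers the local convergence results of [4, 10] for general depth.

### 2.2. Random errors.

The proof of (7) at index $k$ uses (2) only for the evaluations at $u_0,\dots,u_{k-1}$. A union bound therefore gives the stochastic result [9, Theorem 3], again with $\theta=1$.

**Theorem 3.** *Let Assumptions 1.1 and 1.3 hold, and let Assumption 1.2 hold almost surely with a fixed $M_\alpha$. Let $\hat c$ and $\rho$ be as in Theorem 2, with $\rho\le\rho_{MC}$, and let $u_0$ and $\epsilon_0>0$ satisfy (6). Given an integer $K\ge1$ and $\omega\in(0,1)$, take*

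$$N_{MC}\ge\big(c_G(\omega/K)/\epsilon_0\big)^2.$$

*Then, with probability at least $1-\omega$, (7) holds for all $0\le k\le K$.*

*Proof.* Let $E_k$ be the event that the evaluation at $u_k$ is the first whose error exceeds $\epsilon_0$ in norm. If no earlier error does so, then $u_k\in\mathcal B(\rho)\subset\mathcal B(\rho_{MC})$ by Theorem 2. Assumption 1.3 thus gives $\mathrm{Prob}(E_k)\le\omega/K$. Outside $E_0\cup\dots\cup E_{K-1}$, whose probability is at most $\omega$, (7) holds for $0\le k\le K$. ∎

## 3. Examples.

Two scalar examples concern the constant in Theorem 2 and the range of $k$ in Assumption 1.2.

### 3.1. The size of the error term.

Let $m=0$, so that we may take $M_\alpha=1$. Let $G(u)=-cu$, $\epsilon(u)=-\epsilon_0\operatorname{sign}(u)$, and $u_0\ne0$. Then $|u_{k+1}|=c|u_k|+\epsilon_0$ and $|F_k|=(1+c)|u_k|$, so

$$|F_k|=c^k|F_0|+(1+c)\frac{1-c^k}{1-c}\,\epsilon_0.$$

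This is $b_k$ with $\hat c$ replaced by $c$. Taking $k=1$ and letting $u_0\to0$ shows that (3) is false in general for any $\theta<1$.

### 3.2. The bound on the coefficients.

Let $m=1$, $G(u)=u/2$, $u_0=0$, $\epsilon_0>0$, and $\tau\in(0,1)$. Set

$$\epsilon(0)=\epsilon_0,\qquad\epsilon(\epsilon_0)=-\epsilon_0/2,\qquad\epsilon(\epsilon_0/2)=(\tau-3/4)\epsilon_0,$$

and $\epsilon=0$ elsewhere, so that (2) holds. Then $u_1=\epsilon_0$, $\hat F_0=\epsilon_0$, and $\hat F_1=-\epsilon_0$. The coefficients at $k=1$ are $(1/2,1/2)$, so the bound in Assumption 1.2 holds for $k\le m$ with $M_\alpha=1$.

Next, $u_2=\epsilon_0/2$ and $\hat F_2=-(1-\tau)\epsilon_0$. The coefficients at $k=2$ are $(1-1/\tau,\,1/\tau)$, and

$$u_3=\Big(1-\frac1{2\tau}\Big)\epsilon_0.$$

This is unbounded as $\tau\to0$, however small $\epsilon_0$ is. A bound on the coefficients for $k\le m$ alone therefore cannot imply (3) or (4).

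## 4. Conclusions.

For a continuously differentiable contraction with bounded Anderson coefficients and small initial and evaluation errors, local improvement follows from the identity (10). Its three terms account for contraction, nonlinearity, and evaluation error, and their bounds add up exactly to the recurrence (8). This proves the theorems of [9] with less smoothness and without the factor $\theta$.

## References

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965), pp. 547–560.

[2] W. Bian, X. Chen, and C. T. Kelley, *Anderson acceleration for a class of nonsmooth fixed-point problems*, SIAM J. Sci. Comput., 43 (2021), pp. S1–S20.

[3] W. Bian and Z. Li, *A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems*, preprint, arXiv:2609.28950, 2026.

[4] X. Chen and C. T. Kelley, *Convergence of the EDIIS algorithm for nonlinear equations*, SIAM J. Sci. Comput., 41 (2019), pp. A365–A379.

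[5] J. E. Dennis and H. F. Walker, *Inaccuracy in quasi-Newton methods: Local improvement theorems*, Math. Programming Stud., 22 (1984), pp. 70–85.

[6] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, *A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)*, SIAM J. Numer. Anal., 58 (2020), pp. 788–810. Equation numbers refer to arXiv:1810.08455.

[7] V. V. Mai and M. Johansson, *Anderson acceleration of proximal gradient methods*, arXiv:1910.08590, 2020.

[8] S. Pollock and L. G. Rebholz, *Anderson acceleration for contractive and noncontractive operators*, IMA J. Numer. Anal., 41 (2021), pp. 2841–2872.

[9] A. Toth, J. A. Ellis, T. Evans, S. Hamilton, C. T. Kelley, R. Pawlowski, and S. Slattery, *Local improvement results for Anderson acceleration with inaccurate function evaluations*, SIAM J. Sci. Comput., 39 (2017), pp. S47–S65.

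[10] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

[11] J. Willert, X. Chen, and C. T. Kelley, *Newton's method for Monte Carlo–based residuals*, SIAM J. Numer. Anal., 53 (2015), pp. 1738–1757.

[12] F. Xue, *One-step convergence of inexact Anderson acceleration for contractive and non-contractive mappings*, Electron. Trans. Numer. Anal., 55 (2022), pp. 285–309.
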